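# Minimax Rates for Differentially Private Two-Stage Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *instrumental variable regression* (IVaR) when its two stages are privatized separately. One curator holds instruments and regressors, another holds instruments and outcomes, and each has its own budget of zero-concentrated differential privacy. This model contains the two-stage gradient method of Liang, Jin, Balasubramanian and Lai (2025), as well as two-sample designs such as Mendelian randomization. We determine the minimax squared error over all protocols, with any amount of interaction, up to one factor of $\log n$ in the privacy term. With $n$ records per curator, $p$ regressors, $q$ instruments, concentration parameter $\mu$ and budgets $\rho_1,\rho_2\gtrsim p\log^4 n/n$, the rate is

$$
1\wedge\left[\frac p\mu+\frac{pq}{\mu^2}+\min\left\{\frac{p^2q^2}{n\rho_1\mu^2},\ \frac{pq(q+\mu)}{n\rho_2\mu^2}\right\}\right].
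$$

Three messages suffice. Running the stages in their usual order can lose a factor of $p/\log n$. With two independent samples, one regressor, and constant budgets and instrument strength, the sample complexity has order $q^{2/3}$ up to logarithms, whereas order $q^{1/2}$ suffices for a single trusted curator. Between these two sample sizes the curators can learn the size of the causal effect but not its sign.

## 1 Introduction

Instrumental variable regression estimates a causal effect by combining two associations: that of the instruments with the regressors, and that of the instruments with the outcome. The two need not be measured by the same institution, or even on the same people (Angrist and Krueger, 1992). In Mendelian randomization, one genetic study measures an exposure, another measures a disease, and the instruments are numerous and individually weak (Burgess et al., 2013). The statistics that such studies exchange can reveal who took part in them (Homer et al., 2008).

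Liang et al. (2025) gave the first differentially private IVaR algorithm with a finite-sample error bound, `DP-2S-GD`. Its first stage reads only instruments and regressors, and publishes noisy iterates with budget $\rho_1$. Its second stage reads only instruments, outcomes and those iterates, and has budget $\rho_2$. For strong instruments and $n\gtrsim pq$, their bound on the squared error is, up to logarithms,

$$
\frac{pq}{n}+\frac{pq^3}{n^2\min\{\rho_1,\rho_2\}}. \tag{1}
$$

They leave open both the improvement of this rate and the proof of lower bounds.

Their algorithm can be read as a conversation between two curators who do not trust each other with raw data. This reading leads to the question that we answer:

> *How accurately can a causal effect be estimated when each stage must protect its own data, and the stages may communicate in any way they like?*

Our **contributions** are as follows.

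- We give a protocol, `DP-C2S-GD` (Algorithm 1), that compresses the instruments before running gradient descent. Its error bound (Theorem 3.1) allows weak instruments and any $q$, including $q\gg n$.
- We prove a matching lower bound for arbitrarily interactive protocols (Theorem 3.2). It covers two independent samples, and also the one-sample design of Liang et al. It extends to $(\varepsilon,\delta)$-differential privacy.
- We show that the direction of communication changes the rate (Remark 3.3), and that two curators need polynomially more data than one (Proposition 3.2).

### 1.1 Related work

**Differential Privacy for Regression.** Cai et al. (2021) give minimax rates for private least squares with one curator. The closest two-curator results concern vertically partitioned data: correlation estimation (Chakraborty et al., 2025) and linear regression (Auddy et al., 2026). Auddy et al. also find rates that involve a minimum over speaking orders. Their interactive lower bound covers protocols that use each block of records once, with two messages per block. In those problems the signal lies in the dependence between two parts of one record. Here the two datasets can be independent, linked only by an unknown high-dimensional first stage, and records may be reused in every round.

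**Two-Party Lower Bounds.** McGregor et al. (2010) related two-party privacy to information cost. Our key inequality, Lemma E.2, belongs to the family of Gap-Hamming bounds (Chakrabarti and Regev, 2012), for which Hadar et al. (2019) gave an information-theoretic proof. We need a matrix-weighted form that charges the two parties differently, and we prove it directly. Its weights resemble the conditional contraction coefficients of Rahmani et al. (2025). We also bound mutual information by Fisher information through a log-Sobolev inequality, as in Aras et al. (2019).

**Instrumental Variable Regression.** Without privacy, the threshold $\mu\gg\sqrt q$ for many weak instruments is well known (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Our protocol uses three established devices: split-sample moments (Angrist and Krueger, 1995), shared random projections (Acharya et al., 2020), and Lipschitz extensions of quadratic statistics (Narayanan, 2022). We know of no earlier minimax characterization of IVaR with separately private stages.

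*Notations:* $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $a\wedge b=\min\{a,b\}$ and $\ell=\log n$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed numbers $\sigma,\kappa$ of Assumption 1. Mutual information is measured in nats.

## 2 Preliminaries

### 2.1 Privacy notions

Two datasets are *neighbors* if one is obtained from the other by replacing one record.

**Definition 2.1** (see Bun and Steinke, 2016). A mechanism $M$ is *$\rho$-zCDP* if the Rényi divergences satisfy $D_\alpha(M(D)\|M(D'))\le\rho\alpha$ for all neighbors $D,D'$ and all $\alpha>1$. It is *$(\varepsilon,\delta)$-DP* if $\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$ for all neighbors and all events $S$.

**Definition 2.2** (Two-stage protocol). Curator $a\in\{1,2\}$ holds a dataset $D_a$ and private random coins. A public random string is posted first. The curators then alternate for a finite but arbitrary number of rounds. Each message, possibly empty, is a function of the speaker's data and coins and of everything posted so far. The *transcript* $\Pi$ consists of all posts, and the estimator is a function of $\Pi$.

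The protocol is *$(\rho_1,\rho_2)$-private* if, for $a=1,2$, the map $D_a\mapsto\Pi$ is $\rho_a$-zCDP for every fixed value of the other dataset. A curator *never listens* if its messages do not depend on the other curator's messages.

`DP-2S-GD` is a $(\rho_1,\rho_2)$-private protocol in which curator 1 never listens.

Our basic release is the private mean of $m$ vectors or matrices,

$$
\mathrm{PM}_\rho(a_1,\dots,a_m;\gamma)=\frac1m\sum_{i=1}^m\mathrm{CLIP}_\gamma(a_i)+\mathcal N\Big(0,\frac{2\gamma^2}{m^2\rho}I\Big).
$$

Here $\mathrm{CLIP}_\gamma$ projects onto the Euclidean (Frobenius) ball of radius $\gamma$. This Gaussian mechanism is $\rho$-zCDP.

### 2.2 IVaR Model and Assumptions

The instrument $z\in\mathbb R^q$, regressor $x\in\mathbb R^p$ and outcome $y\in\mathbb R$ satisfy

$$
y=\beta^\top x+\epsilon_1,\qquad x=\Theta^\top z+\epsilon_2 .
$$

Throughout, $p\le q\wedge n$ and $n\ge3$.

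**Assumption 1.** Fix constants $\sigma,\kappa\ge2$, and let $s\in(0,1]$.

1. The variables $z,\epsilon_1,\epsilon_2$ have mean zero and are sub-Gaussian with parameter $\sigma$.
2. $\mathbb E zz^\top=I_q$, $\mathbb E z\epsilon_1=0$ and $\mathbb E z\epsilon_2^\top=0$.
3. $\|\beta\|\le1$ and $s\le\sigma_{\min}(\Theta)\le\|\Theta\|\le\kappa s$.

Let $\mathcal P$ be the class of such laws. The two errors may be arbitrarily dependent. The strength $s$ is known and may tend to zero. The *concentration parameter* is $\mu=ns^2$.

Curator 1 holds $D_1=(Z_1,X)$, consisting of $n$ i.i.d. records $(z_i,x_i)$. Curator 2 holds $D_2=(Z_2,Y)$, consisting of $n$ i.i.d. records $(z_i,y_i)$. We treat two designs.

- *Separate samples:* the datasets are independent, and $q$ is arbitrary.
- *Shared sample:* the datasets describe the same individuals, so $Z_1=Z_2$, and $q\le n$. This is the design of Liang et al. (2025).

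In either design the minimax risk is

$$
\mathfrak M=\inf\ \sup_{P\in\mathcal P}\mathbb E\|\hat\beta-\beta\|^2,
$$

where the infimum is over $(\rho_1,\rho_2)$-private protocols. We express it through

$$
N=\frac p\mu+\frac{pq}{\mu^2},\qquad \Delta_1=\frac{p^2q^2}{n\rho_1\mu^2},\qquad \Delta_2=\frac{pq(q+\mu)}{n\rho_2\mu^2}=\frac{q}{n\rho_2}N .
$$

## 3 Algorithm and Theoretical Guarantees

Curator $a$ can post about $d_a=\lfloor n\rho_a/\ell\rfloor$ sample averages before privacy noise exceeds sampling noise. We therefore replace $z$ by $d\le d_2$ linear combinations $W^\top z$. These remain valid instruments however noisy $W$ is, provided that $W$ is independent of the records to which it is applied. With $H=W^\top\Theta$, we have $\mathbb E[W^\top zx^\top]=H$ and $\mathbb E[W^\top zy]=H\beta$. The matrix $W$ is either learned by curator 1 or drawn at random.

Put

$$
h=1+\frac{pq\ell}{n\rho_1},\qquad\omega^2=s^2+\frac{qh}{n},\qquad\gamma_k=C\sqrt{(k+\ell)\ell}.
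$$

The constant $C$, and then $C'$ below, are chosen sufficiently large. The step size $\eta$, the number of iterations $T\asymp\ell$ and the geometrically increasing batch sizes $m_j$ are given in Appendix B.

**Algorithm 1: `DP-C2S-GD`.** Choose disjoint sets of indices $I_0,I_1,I_2$ of size $\lfloor n/4\rfloor$, and $B_0,\dots,B_{T-1}$ of sizes $2m_j$.

1. *Compress the instruments.*
   - *Learned compression,* if $q>d_2$ and $h\le(\mu+q)/d_2$. Curator 1 posts $\tilde\Theta=\mathrm{PM}_{\rho_1}(z_ix_i^\top,\,i\in I_0;\,C\sqrt{pq\ell})$. Set $d=p$, $W=\tilde\Theta/\max\{\|\tilde\Theta\|,C'\omega\}$ and $t=s^2/\omega$.
   - *Random compression,* otherwise. Set $d=q\wedge d_2$ and $t=s\sqrt{d/q}$. Draw $W$ publicly and uniformly among $q\times d$ matrices with orthonormal columns.

   In both cases write $\bar z_i=W^\top z_i$.
2. Curator 2 posts $\tilde\Gamma=\mathrm{PM}_{\rho_2}(\bar z_iy_i,\,i\in I_2;\,\gamma_d)$.
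3. Curator 1 posts $\tilde b=\mathrm{PM}_{\rho_1}(x_i\bar z_i^\top\tilde\Gamma,\,i\in I_1;\,\gamma_p\|\tilde\Gamma\|)$.
4. Set $\beta^{(0)}=0$. For $j=0,\dots,T-1$, curator 1 posts $v_j=\mathrm{Gram}(\beta^{(j)};B_j)$, and
$$\beta^{(j+1)}=\mathrm{CLIP}_1\big(\beta^{(j)}-\eta(v_j-\tilde b)\big).$$
5. Return $\beta^{(T)}$.

The subroutine $\mathrm{Gram}(w;B)$ estimates $H^\top Hw$ from two halves $B',B''$ of the batch. If $d\le d_1$, it computes

$$
u=\mathrm{PM}_{\rho_1}(\bar z_ix_i^\top w,\,i\in B';\gamma_d)\quad\text{and returns}\quad \mathrm{PM}_{\rho_1}(x_i\bar z_i^\top u,\,i\in B'';\gamma_p\|u\|).
$$

If $d>d_1$, it adds noise to a Lipschitz extension of the same split-sample product, as described in Appendix F.5. Steps 3 and 4 together form one message, so there are at most three messages.

**Proposition 3.1.** *Algorithm 1 is $(\rho_1,\rho_2)$-private. With a shared sample, it is also $\max\{\rho_1,\rho_2\}$-zCDP with respect to replacing a whole record $(z_i,x_i,y_i)$.*

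The proof is in Appendix A.

**Theorem 3.1** (Upper bound). *There is a constant $C_0\ge1$ such that the following holds in both designs. If*

$$
n\min\{\rho_1,\rho_2\}\ge C_0\,p\log^4n, \tag{2}
$$

*then Algorithm 1 satisfies*

$$
\sup_{P\in\mathcal P}\mathbb E\|\beta^{(T)}-\beta\|^2\lesssim\bar R:=1\wedge\big[N+(\Delta_1\wedge\Delta_2)\log n\big].
$$

*It runs in polynomial time when $d\le d_1$, and in particular whenever $\rho_1\ge\rho_2$.*

The proof is in Appendix B. Condition (2) does not involve $q$. Up to logarithms, it says that each curator can afford to post $p$ averages.

**Theorem 3.2** (Lower bound). *In both designs, the following statements hold with an absolute constant $c>0$.*

1. *If $q\ge144p$ or $n\rho_2\ge p$, then every $(\rho_1,\rho_2)$-private protocol has*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat\beta-\beta\|^2\ge c\,\big(1\wedge[N+(\Delta_1\wedge\Delta_2)]\big).$$
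2. *If $q\ge144p$ and curator $a$ never listens, then $\Delta_1\wedge\Delta_2$ can be replaced by $\Delta_a$.*
3. *Both statements hold with $\rho_a=\varepsilon_a^2$ if the map $D_a\mapsto\Pi$ is only $(\varepsilon_a,\delta_a)$-DP, where $\varepsilon_a\le1$ and $\delta_a\le\varepsilon_a^5/q^2$.*

The proof is in Appendix C. It uses only Gaussian instruments and errors.

**Corollary 3.1** (Minimax rate). *Under (2), in both designs,*

$$
1\wedge\big[N+(\Delta_1\wedge\Delta_2)\big]\ \lesssim\ \mathfrak M\ \lesssim\ 1\wedge\big[N+(\Delta_1\wedge\Delta_2)\log n\big].
$$

**Remark 3.1** (Comparison with `DP-2S-GD`). Suppose that $s\asymp1$, $n\ge pq$ and (2) holds. Theorem 3.1 then gives squared error at most of order

$$
\frac pn+\frac{pq\log n}{n^2\max\{\rho_1,\rho_2\}}.
$$

Relative to (1), the sampling term is smaller by a factor of $q$, and the privacy term by at least $q^2$ up to logarithms. The privacy term is also governed by the larger budget rather than the smaller.

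**Remark 3.2** (When privacy is free). Suppose $N\ll1$. Up to the logarithm, the non-private rate $N$ is attainable exactly when $n\rho_2\gtrsim q$ or $n\rho_1\gtrsim pq^2/(q+\mu)$. One adequate budget is enough.

**Remark 3.3** (The order of the stages). Take equal budgets with $n\rho\le q$, $\mu\le q$ and $\Delta_1\le1$. Then $\Delta_1\asymp p\Delta_2$ and $\Delta_2\ge N$. Every protocol whose first stage never listens is therefore suboptimal by a factor of order at least $p/\log n$. This includes `DP-2S-GD` under any tuning with these budgets. It is better for the outcome study to speak first.

If both studies simply publish summary statistics, neither listens. The lower bound then contains $\max\{\Delta_1,\Delta_2\}$ in place of the minimum.

For $p=1$, separate samples, and constant $s$ and budgets, Corollary 3.1 places the threshold for consistency at $n\asymp q^{2/3}$, up to a logarithm. The next result describes what happens below it.

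**Proposition 3.2** (Size without sign). *Consider separate samples with $p=1$. Fix $s$ and $\rho_1=\rho_2=\rho$, and let $q\to\infty$ with $q^{1/2}\ll n\ll q^{2/3}$.*

1. *A single curator holding both samples has a uniformly consistent $\rho$-zCDP estimator of $\beta$.*
2. *There is a $(\rho,\rho)$-private protocol that estimates $|\beta|$ uniformly consistently.*
3. *Every $(\rho,\rho)$-private test of $\beta=1$ against $\beta=-1$ has worst-case error probability at least $1/2-o(1)$.*

The proof is in Appendix D.

## 4 Conclusion

We have determined the cost of privatizing the two stages of IVaR separately, as a function of the sample size, both dimensions, instrument strength and both budgets. The cost is the smaller of two terms, one for each way of compressing the instruments. Further interaction gains at most a logarithm.

Several questions remain. The bounds differ by $\log n$ in the privacy term, and we have not matched them for budgets below (2). The protocol uses a known strength $s$ and a bounded condition number. When $d>d_1$, which requires $\rho_1<\rho_2$, we give no efficient implementation of the subroutine $\mathrm{Gram}$.

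## Appendix A. Proof of Proposition 3.1

Each index is used by at most one call to $\mathrm{PM}$ or $\mathrm{Gram}$. For every value of the earlier posts, a call by curator $a$ is $\rho_a$-zCDP. For $\mathrm{Gram}$, this is part of Lemma E.5.

Replacing one record therefore changes the conditional law of only one post. The earlier posts have the same law, and the later ones are a post-processing. This proves both claims. ∎

## Appendix B. Proof of Theorem 3.1

Compression produces a problem with $d$ instruments of strength about $t$. We show that the remaining steps attain the non-private rate of that problem,

$$
R_0=\frac{p}{nt^2}+\frac{pd}{n^2t^4}.
$$

Since $\mu\le n$, we have $\bar R\ge1/n$. The loss is at most 4, so events of probability $O(\bar R)$ can be ignored. For $n$ below a constant, the algorithm can return 0.

By Lemma E.4, $1\wedge R_0\lesssim\bar R$, and we may condition on a matrix $W$ for which

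$$
c_1t\le\sigma_{\min}(H)\le\|H\|\le C_1t. \tag{3}
$$

**Parameters.** Let $\alpha=c_1^2/C_1^2$ and $\theta=(1-\alpha)^{1/4}$. Set

$$
\eta=\frac1{C_1^2t^2},\qquad T=\Big\lceil\frac{\ell}{-\log(1-\alpha)}\Big\rceil,\qquad m_j=\Big\lfloor\frac{(1-\theta)\,\theta^{T-1-j}\,n}{8}\Big\rfloor .
$$

Then $\sum_j2m_j\le n/4$ and $m_j\gtrsim n^{3/4}$. With $G=H^\top H$, we have $\|I-\eta G\|\le1-\alpha$.

**The ideal run.** Since $\|W\|\le1$, the variables $\bar z,x,y$ are $O(1)$-sub-Gaussian. For a fresh record and fixed vectors $u,w$ with $\|w\|\le1$, with probability $1-n^{-3}$,

$$
\|\bar z\|^2\lesssim d+\ell,\quad\|x\|^2\lesssim p+\ell,\quad y^2+(x^\top w)^2\lesssim\ell,\quad(\bar z^\top u)^2\lesssim\ell\|u\|^2. \tag{4}
$$

Define the *ideal run* by omitting the clipping in Steps 2 and 3, and by replacing each output of $\mathrm{Gram}$ with the vector $\hat v$ of Lemma E.5. By (4) and that lemma, the actual and ideal runs agree with probability $1-O(1/n)$. We analyze the ideal run.

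**A moment bound.** Let $\|w\|\le1$, and suppose $u\in\mathbb R^d$ has mean $Hw$ and covariance at most $\lambda I$. Suppose that, given $u$, the vector $v\in\mathbb R^p$ has mean $H^\top u$ and covariance at most $\lambda\|u\|^2I$. Then

$$
\mathbb E\|v-Gw\|^2\le p\lambda\,\mathbb E\|u\|^2+\lambda\|H\|_F^2\lesssim p\lambda(t^2+d\lambda). \tag{5}
$$

In Steps 2 and 3, the sampling covariances are at most $CI/n$ and $C\|\tilde\Gamma\|^2I/n$, because fourth moments of linear forms are bounded. The privacy noises obey the same bounds, by $d\le d_2$ and (2). Applying (5) with $w=\beta$ and $\lambda\asymp1/n$ gives

$$
\mathbb E\|\tilde b-G\beta\|^2\lesssim t^4R_0 .
$$

**Contraction.** Projection onto the unit ball is nonexpansive and fixes $\beta$. Hence

$$
\|\beta^{(j+1)}-\beta\|\le(1-\alpha)\|\beta^{(j)}-\beta\|+\eta\|\tilde b-G\beta\|+\eta\|v_j-G\beta^{(j)}\|.
$$

Let $e_j=(\mathbb E\|\beta^{(j)}-\beta\|^2)^{1/2}$. Minkowski's inequality and Lemma E.5 give

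$$
e_{j+1}\le(1-\alpha)e_j+C(n/m_j)^2\sqrt{R_0}.
$$

Since $\theta^{-2}=(1-\alpha)^{-1/2}$,

$$
e_T\le(1-\alpha)^T+C\sqrt{R_0}\sum_{i\ge0}(1-\alpha)^{i/2}\lesssim\frac1n+\sqrt{R_0}.
$$

The risk of the actual run is therefore $O(\bar R)$. If $d\le d_1$, every step uses only averages, Gaussian sampling and linear algebra. ∎

## Appendix C. Proof of Theorem 3.2

We draw $\Theta$ from a Gaussian prior and move $\beta$ along a sphere. The score of such a move is an inner product of two independent vectors, one attached to each curator. Lemma E.2 limits what any transcript can reveal about this inner product, and integration over the sphere turns that limit into a risk bound.

### C.1 The hard instances

Let the entries of $Z_1,Z_2\in\mathbb R^{n\times q}$, $V\in\mathbb R^{n\times p}$ and $e\in\mathbb R^n$ be independent standard Gaussians, except that $Z_1=Z_2=Z$ in the shared design. Put

$$
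X=Z_1\Theta+V,\qquad Y=Z_2\Theta\beta+e .
$$

Then $\epsilon_2$ is standard Gaussian and $\epsilon_1$ is Gaussian with variance $1+\|\beta\|^2$. The law lies in $\mathcal P$ whenever Assumption 1(3) holds.

First fix $\Theta=s[I_p;0]$. The full data then have Fisher information $\mu$ for each coordinate of $\beta$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of a coordinate below by the inverse of the sum of the data and prior informations. The cosine-squared prior on $[-p^{-1/2},p^{-1/2}]$ has information $\pi^2p$, so the risk is at least $p/(\mu+\pi^2p)$.

If $q<144p$ and $n\rho_2\ge p$, then $\Delta_2\le144N$ and $1\wedge N\lesssim1\wedge(p/\mu)$. This proves part 1 in that case.

From now on, assume $q\ge144p$. Let $\Theta$ have independent $\mathcal N(0,\tau^2)$ entries, where $\tau=3s/(2\sqrt q)$. By fact (S4) of Appendix E with $u=3$, all singular values of $\Theta$ lie in $[s,2s]$ with probability at least $15/16$. Let $\mathbb E_\beta$ include the average over $\Theta$, and write $\nu=\mu/q\asymp n\tau^2$.

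### C.2 Derivatives along the sphere

Let $p\ge2$. Fix $\beta\ne0$ and an orthonormal basis $w_1,\dots,w_{p-1}$ of $\beta^\perp$. Let $\phi(\Pi)\in\mathbb R^{p-1}$ be any statistic with $\|\phi\|\le1$, and set

$$
\mathcal D=\sum_j\partial_{w_j}\mathbb E_\beta\,\phi_j(\Pi),
$$

where the directional derivatives are taken in $\beta$. We claim that

$$
\mathcal D^2\le J:=C\min\Big\{p\mu,\ \frac{p\mu^2}{q},\ \nu^2n\rho_1+p(\nu\wedge\nu^2)\,n\rho_2\Big\}. \tag{6}
$$

**Two formulas for $\mathcal D$.** Define

$$
\Gamma=\Theta\beta,\qquad\zeta_j=\Theta w_j/\tau,\qquad\Xi=Z_1^\top V,\qquad\xi=Z_2^\top e .
$$

The vector $\zeta=(\zeta_1,\dots,\zeta_{p-1})$ is standard Gaussian and independent of $\Gamma$. Differentiating the Gaussian density of $Y$ gives

$$
\mathcal D=\tau\sum_j\mathbb E_\beta\big[\phi_j\langle\zeta_j,\xi\rangle\big]. \tag{7}
$$

Now hold $(\Gamma,Z_2,e)$ fixed, which fixes $D_2$ and $\xi$. The law of $\Pi$ then depends on $\zeta_j$ only through the density of $X$, whose logarithm has gradient $\tau\,\Xi w_j$ in $\zeta_j$. Gaussian integration by parts in $\zeta_j$ turns (7) into

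$$
\mathcal D=\tau^2\sum_j\mathbb E_\beta\big[\phi_j\langle\Xi w_j,\xi\rangle\big]. \tag{8}
$$

**Bounds without privacy.** We have $\mathbb E\langle\zeta_j,\xi\rangle^2=nq$. In both designs, $\mathbb E\langle\Xi w_j,\xi\rangle^2=\mathbb E\|Z_1Z_2^\top\|_F^2\le3n^2q$. Cauchy–Schwarz in (7) and (8) gives the first two entries of (6).

**Making the scores linear.** Each of $\Xi$ and $\xi$ is a product of two Gaussian factors. We will condition on one factor $F_a$ and keep the other, $g_a$, random:

| Design | $F_1$ | $g_1$ | $F_2$ | $g_2$ |
|---|---|---|---|---|
| Separate samples | $V$ | $Z_1$ | $e$ | $Z_2$ |
| Shared sample | $Z$ | $V$ | $Z$ | $e$ |

Regard $g_1,g_2$ as vectors. Then $\Xi w_j=A_jg_1$ and $\xi=Bg_2$, where $A_j$ depends only on $F_1$ and $B$ only on $F_2$. Moreover,

$$
\sum_jA_j^\top A_j\preceq\|F_1\|^2I,\qquad\|B\|\le\|F_2\|,\qquad\mathbb E\|F_a\|^4\lesssim n^2. \tag{9}
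$$

The first bound follows from $\sum_j\|\Xi w_j\|^2\le\|\Xi\|_F^2$. The last holds because $F_a$ has $n$ rows and at most $n$ columns.

**A bound from (8).** Condition on $(\Theta,F_1,F_2)$. Then $g_1$ and $g_2$ are independent standard Gaussians, and record $i$ of $D_a$ is a function of row $i$ of $g_a$. By Lemma E.1, they remain independent given $\Pi$. By Lemma E.3, the information $\mathcal I(g_a)$ defined in Appendix E is $O(n\rho_a)$.

Let $\bar g_a=\mathbb E[g_a\mid\Pi,\Theta,F_1,F_2]$ and $S_j=A_j^\top B$. By (9),

$$
\Big\|\sum_jS_jS_j^\top\Big\|\le\|F_1\|^2\|F_2\|^2,\qquad\Big\|\sum_jS_j^\top S_j\Big\|\le p\|F_1\|^2\|F_2\|^2 .
$$

Take conditional expectations in (8), then apply Cauchy–Schwarz and Lemma E.2. This gives

$$
\mathcal D^2\le\tau^4\sum_j\mathbb E(\bar g_1^\top S_j\bar g_2)^2\lesssim\nu^2n\rho_1+p\nu^2n\rho_2. \tag{10}
$$

Lemma E.2 also gives

$$
\mathbb E\big[\|\bar g_1\|^2\mid\Theta,F_1,F_2\big]\lesssim n\rho_1. \tag{11}
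$$

**A bound from (7).** Now condition only on $(\Gamma,F_2)$. Then $(\zeta,D_1)$ is independent of $(g_2,D_2)$, and again $\mathcal I(g_2)\lesssim n\rho_2$. It remains to bound the information about $\zeta$.

Let $f(\pi\mid\zeta)$ be the density of the transcript with respect to its law at $\zeta=0$. It is the conditional expectation at $\zeta=0$, given $\Pi=\pi$, of the Gaussian likelihood ratio of $D_1$. That ratio and its gradient have integrable suprema over bounded sets of $\zeta$. So $f$ is positive and continuously differentiable in $\zeta$ for almost every $\pi$, and

$$
\nabla_{\zeta_j}\log f(\Pi\mid\zeta)=\tau\,\mathbb E[\Xi w_j\mid\Pi,\Theta,F_2].
$$

The Gaussian log-Sobolev inequality (Gross, 1975) states that

$$
\mathbb E f\log f-\mathbb Ef\log\mathbb Ef\le\tfrac12\mathbb E\big[\|\nabla f\|^2/f\big].
$$

Apply it to $f(\pi\mid\cdot)$ and integrate over $\pi$. The left side becomes $I(\zeta;\Pi)$. Using Jensen's inequality, (9) and (11), we obtain, conditionally on $(\Gamma,F_2)$,

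$$
\mathcal I(\zeta)\le I(\zeta;\Pi)\le\frac{\tau^2}2\,\mathbb E\Big[\sum_j\|A_j\bar g_1\|^2\,\Big|\,\Gamma,F_2\Big]\lesssim\tau^2n\rho_1\,\mathbb E\big[\|F_1\|^2\mid F_2\big].
$$

Write $\langle\zeta_j,\xi\rangle=\zeta^\top S_j'g_2$, where $S_j'$ has $B$ in its $j$th block and zeros elsewhere. Then $\|\sum_jS_j'S_j'^\top\|\le\|F_2\|^2$ and $\|\sum_jS_j'^\top S_j'\|\le p\|F_2\|^2$. Applying Lemmas E.1 and E.2 to (7), as we did to (8), gives

$$
\mathcal D^2\lesssim\tau^2\,\mathbb E\Big[\|F_2\|^2\big(\mathcal I(\zeta)+p\,n\rho_2\big)\Big]\lesssim\nu^2n\rho_1+p\nu\,n\rho_2. \tag{12}
$$

The smaller of (10) and (12) is the last entry of (6). This proves the claim.

### C.3 From derivatives to risk

Draw $\beta$ uniformly from the sphere of radius $r\le1$. We may assume $\|\hat\beta\|\le r$, since projection onto that ball only reduces the loss. We show that

$$
\mathbb E\langle\hat\beta,\beta\rangle\le2r^3\sqrt J/p. \tag{13}
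$$

For $p\ge2$, let $b(\beta)=\mathbb E_\beta\hat\beta$. Its tangential divergence $\sum_j\partial_{w_j}\langle b,w_j\rangle$ is at most $r\sqrt J$, by (6) with $\phi_j=\langle\hat\beta,w_j\rangle/r$. By the divergence theorem on the sphere, the average of this divergence equals $(p-1)r^{-2}\,\mathbb E\langle b(\beta),\beta\rangle$. This gives (13).

For $p=1$, run the protocol in the model with two regressors, with curator 1 ignoring the second column of $X$. At the coefficient vectors $(\pm r,0)$, the data it sees follow the one-regressor model with $\beta=\pm r$. Integrating (6) along a half circle, and enlarging the constant in $J$, gives

$$
\big|\mathbb E_{r}\phi(\Pi)-\mathbb E_{-r}\phi(\Pi)\big|\le\pi r\sqrt J\qquad\text{whenever }|\phi|\le1. \tag{14}
$$

Taking $\phi=\hat\beta/r$ gives (13) again.

Choose $r=1\wedge\frac{p}{8\sqrt J}$. Then

$$
\mathbb E\|\hat\beta-\beta\|^2\ge r^2-2\,\mathbb E\langle\hat\beta,\beta\rangle\ge r^2/2 .
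$$

Matrices $\Theta$ that violate Assumption 1 contribute at most $4r^2/16$ to this expectation. So some law in $\mathcal P$ has risk at least $r^2/4$. Finally,

$$
\frac{p^2}{\nu^2n\rho_1}=\Delta_1,\qquad\frac{p}{(\nu\wedge\nu^2)\,n\rho_2}\ge\frac{\Delta_2}2 .
$$

Hence $p^2/J\gtrsim N+(\Delta_1\wedge\Delta_2)$, which proves part 1.

For part 2, suppose that curator 1 never listens. By the last assertions of Lemmas E.1 and E.2, the $\rho_2$ terms disappear from (10) and (12), and therefore from $J$. This replaces $\Delta_1\wedge\Delta_2$ by $\Delta_1$. If curator 2 never listens, the $\rho_1$ terms disappear instead.

For part 3, note that privacy was used only through Lemma E.3, which covers both notions. ∎

## Appendix D. Proof of Proposition 3.2

For parts 1 and 2 we use subsample-and-aggregate (Nissim et al., 2007). Split each sample into $M$ groups of $2m$ records, where $M\to\infty$ so slowly that $m\gg\sqrt q$. In each half of each group, average $z_ix_i$ or $z_iy_i$, as appropriate.

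Inner products of two independent such averages give, for each group, unbiased estimates of $\|\Theta\|^2$, $\beta\|\Theta\|^2$ and $\beta^2\|\Theta\|^2$. Each average has bounded mean and covariance at most $CI/m$. So these estimates have variance $O(1/m+q/m^2)=o(1)$.

For each of the three quantities, apply $\mathrm{PM}_{\rho/2}(\cdot\,;\kappa^2)$ to its $M$ estimates. A record affects only one group, clipping only moves an estimate toward its target, and the noise variance tends to zero. The three releases are thus uniformly consistent.

Since $\|\Theta\|\ge s$, the first two releases yield a consistent estimate of $\beta$. The first and third yield one of $|\beta|$, and each of these two uses the data of a single curator.

For part 3, we have $J\lesssim n^3\rho/q^2\to0$. By (14) with $r=1$, the laws of the transcript under $\beta=1$ and $\beta=-1$, averaged over $\Theta$, are at total variation distance $o(1)$. By (S4), $\Theta$ satisfies Assumption 1 with probability $1-o(1)$. ∎

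## Appendix E. Supporting Lemmas

We use the following standard facts (Vershynin, 2018, Chapters 2, 4, 5 and 7).

- **(S1)** A matrix with $k$ independent, centered, $O(1)$-sub-Gaussian rows in $\mathbb R^d$ has norm $O(\sqrt k+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$.
- **(S2)** A product of two $O(1)$-sub-Gaussian variables is $O(1)$-sub-exponential. An average of $m$ independent such products deviates from its mean by more than $u$ with probability at most $2e^{-cm(u^2\wedge u)}$.
- **(S3)** Let $W$ be a uniformly random $q\times d$ matrix with orthonormal columns, and let $v$ be a unit vector. Then $|(q/d)\|W^\top v\|^2-1|\le1/4$ with probability at least $1-2e^{-cd}$.
- **(S4)** All singular values of a standard Gaussian $q\times p$ matrix lie within $\sqrt p+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$.

We also use that the unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$, and that such nets determine operator norms up to a factor of 2.

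For a standard Gaussian vector $g$, let $\tilde g=(g+g^\circ)/\sqrt2$, where $g^\circ$ is a standard Gaussian independent of everything else. Define

$$
\mathcal I(g)=I(\tilde g;\Pi)\le I(g;\Pi).
$$

The added noise keeps this quantity finite under $(\varepsilon,\delta)$-DP.

**Lemma E.1** (Independence is preserved). *Let $U_1,U_2$ be independent, with $D_a$ a function of $U_a$. Then $U_1$ and $U_2$ are conditionally independent given $\Pi$. If curator $a$ never listens, then the conditional law of $U_a$ given $\Pi$ is independent of $U_{3-a}$.*

**Lemma E.2** (Inner products of posterior means). *Let $g,g'$ be standard Gaussian vectors that are independent, and also conditionally independent given $\Pi$. Let $\bar g=\mathbb E[g\mid\Pi]$ and $\bar g'=\mathbb E[g'\mid\Pi]$. Then $\mathbb E\|\bar g\|^2\le4\mathcal I(g)$, and for any fixed matrices $S_j$,*

$$
\sum_j\mathbb E(\bar g^\top S_j\bar g')^2\le8\Big\|\sum_jS_jS_j^\top\Big\|\,\mathcal I(g)+8\Big\|\sum_jS_j^\top S_j\Big\|\,\mathcal I(g').
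$$

*If $\bar g$ is independent of $g'$, the second term can be dropped. If $\bar g'$ is independent of $g$, the first can be dropped.*

**Lemma E.3** (Privacy limits information). *Let $g$ consist of $n$ independent standard Gaussian rows of dimension at most $q$. If $g\mapsto\Pi$ is $\rho$-zCDP with respect to replacing a row, then $\mathcal I(g)\le n\rho$. If it is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le\varepsilon^5/q^2$, then $\mathcal I(g)\le Cn\varepsilon^2$.*

Both privacy notions are preserved by averaging over an independent input of the other curator. So the lemma applies under either conditioning in Appendix C.

**Lemma E.4** (Compression). *Assume (2). There are constants $0<c_1<C_1$ such that (3) fails with probability $O(\bar R)$. Moreover, $1\wedge R_0\lesssim\bar R$.*

**Lemma E.5** (Gram products). *Fix $W$ and $w$ with $\|W\|\le1$ and $\|w\|\le1$, and take a batch of $2m\le n$ fresh records. Then $\mathrm{Gram}$ is $\rho_1$-zCDP. Under (2) and (3), with probability $1-O(n^{-2})$ its output equals a random vector $\hat v$ that satisfies*

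$$
\mathbb E\|\hat v-Gw\|^2\lesssim(n/m)^4\,t^4R_0 .
$$

## Appendix F. Proof of Supporting Lemmas

### F.1 Proof of Lemma E.1

Include each curator's coins in $U_a$. Suppose that $U_1$ and $U_2$ are independent given the posts so far. Given those posts, the next message is a function of only one of them, so conditioning on it preserves independence. Induction proves the first claim.

Suppose curator $a$ never listens, and let $\Pi_a$ consist of the public string and its messages. Then $(U_a,\Pi_a)$ is independent of $U_{3-a}$, and $\Pi$ is a function of $(\Pi_a,U_{3-a})$. Hence the conditional law of $U_a$ given $\Pi$ is a function of $\Pi_a$. ∎

### F.2 Proof of Lemma E.2

Given $\Pi$, the vectors $\tilde g,\tilde g'$ are independent, with means $\bar g/\sqrt2$ and $\bar g'/\sqrt2$. Let $\Sigma,\Sigma'\succeq I/2$ be their conditional covariances. Define the deterministic matrices

$$
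L=-\mathbb E\log\Sigma,\qquad L'=-\mathbb E\log\Sigma'.
$$

The inequality $-\log\Sigma\succeq I-\Sigma$ and the law of total variance give $L\succeq\frac12\mathbb E\bar g\bar g^\top\succeq0$. Gaussians maximize entropy for a given covariance, so

$$
\operatorname{tr}L=-\mathbb E\log\det\Sigma\le2\mathcal I(g).
$$

In particular, $\mathbb E\|\bar g\|^2\le4\mathcal I(g)$. The same statements hold for $L'$.

Fix a matrix $S$. We compute $\mathbb E(\tilde g^\top S\tilde g')^2$ first by independence and then by conditional independence. Dropping two nonnegative cross terms,

$$
\|S\|_F^2\ge\tfrac14\mathbb E(\bar g^\top S\bar g')^2+\mathbb E\operatorname{tr}(S\Sigma'S^\top\Sigma). \tag{15}
$$

Let $(\lambda_i,u_i)$ and $(\lambda_k',u_k')$ be the eigenpairs of $\Sigma$ and $\Sigma'$. Since $\lambda\lambda'\ge1+\log\lambda+\log\lambda'$,

$$
\begin{aligned}
\operatorname{tr}(S\Sigma'S^\top\Sigma)&=\sum_{i,k}\lambda_i\lambda_k'\,(u_i^\top Su_k')^2\\
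&\ge\|S\|_F^2+\operatorname{tr}(SS^\top\log\Sigma)+\operatorname{tr}(S^\top S\log\Sigma').
\end{aligned}
$$

Substituting into (15) gives

$$
\tfrac14\mathbb E(\bar g^\top S\bar g')^2\le\operatorname{tr}(SS^\top L)+\operatorname{tr}(S^\top SL').
$$

Sum over $S=S_j$. Since $L,L'\succeq0$, the trace bounds give the stated inequality.

Finally, suppose $\bar g$ is independent of $g'$. Jensen's inequality gives

$$
\mathbb E(\bar g^\top S_j\bar g')^2\le\mathbb E(\bar g^\top S_jg')^2=\mathbb E\|S_j^\top\bar g\|^2 .
$$

The sum over $j$ is at most $4\|\sum_jS_jS_j^\top\|\,\mathcal I(g)$. The other case is symmetric. ∎

### F.3 Proof of Lemma E.3

In this proof, $g_i$ denotes row $i$ and $g_{-i}$ the other rows. The chain rule and the independence of the rows give

$$
\mathcal I(g)\le\sum_iI(\tilde g_i;\Pi\mid g_{-i}).
$$

Fix $i$ and $g_{-i}$. Under zCDP, the laws of $\Pi$ at any two values of $g_i$ have Kullback–Leibler divergence at most $\rho$. By convexity and data processing, the $i$th term is at most $\rho$.

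Under $(\varepsilon,\delta)$-DP, let $P$ be the joint law of $(\tilde g_i,\Pi)$, let $Q$ be the product of its marginals, and let $\Lambda=dP/dQ$. Averaging the privacy inequality gives $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and the same with $P$ and $Q$ exchanged. Consequently,

$$
P(\Lambda>e^{2\varepsilon})\le2\delta/\varepsilon,\qquad Q(\Lambda<e^{-2\varepsilon})\le2\delta/\varepsilon .
$$

Given $\Pi$, the law of $\tilde g_i$ is a mixture of Gaussians with covariance $I/2$. Hence $\log\Lambda\le(q+\|\tilde g_i\|^2)/2$.

The $i$th term equals $\mathbb E_Q[\Lambda\log\Lambda-\Lambda+1]$. The integrand is $O(\varepsilon^2)$ when $|\log\Lambda|\le2\varepsilon$. It is at most 1 below this range, and at most $\Lambda\log\Lambda$ above it. By Cauchy–Schwarz under $P$, the term is at most

$$
C\varepsilon^2+2\delta/\varepsilon+Cq\sqrt{\delta/\varepsilon}\lesssim\varepsilon^2 .\qquad∎
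$$

### F.4 Proof of Lemma E.4

We use the relations

$$
\frac{pqh}{\mu^2}=\frac{pq}{\mu^2}+\ell\Delta_1,\qquad\frac{pq(\mu+q)}{d_2\,\mu^2}\le2\ell\Delta_2,\qquad d_2\ge\frac{C_0}2\,p\ell^3. \tag{16}
$$

**Random compression.** Here $R_0=(q/d)N$. If $q\le d_2$, then $R_0=N$ and $W$ is orthogonal, so both claims hold.

Otherwise $h>(\mu+q)/d_2$, and

$$
R_0=\frac{pq(\mu+q)}{d_2\,\mu^2}\le\min\{N+\ell\Delta_1,\ 2\ell\Delta_2\}.
$$

Apply (S3) on a net of the unit sphere of the column space of $\Theta$. Except with probability $2\cdot9^pe^{-cd_2}\lesssim1/n$, every unit vector $v$ in that space has $(q/d)\|W^\top v\|^2\in[1/2,3/2]$. This gives (3).

**Learned compression.** Put

$$
R_1=\frac p{nt^2}=\frac p\mu+\frac{pqh}{\mu^2}.
$$

Since $h\le(\mu+q)/d_2$, (16) gives $R_1\le N+2\ell(\Delta_1\wedge\Delta_2)$. Since $d=p$, we have $R_0=R_1+R_1^2$. Hence $1\wedge R_0\lesssim\bar R$.

Because $q>d_2\ge\ell$, (S1) shows that Step 1 clips nothing, except with probability $O(1/n)$. We may therefore analyze its unclipped version. Its Gaussian noise has entrywise variance $O(h/n)$. We claim that, with probability $1-O(1/n)$,

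$$
\|\tilde\Theta-\Theta\|\lesssim\sqrt{qh/n}.
$$

For the Gaussian noise, this follows from (S1). For the sampling error with $q\le n$, it follows from (S2) and nets. For $q>n$, let $Z_0,X_0$ be the data matrices of block $I_0$. Then (S1) gives $\|Z_0\|\,\|X_0\|/|I_0|\lesssim\sqrt{q/n}$, and also $\|\Theta\|\le\kappa\lesssim\sqrt{q/n}$.

Thus $\|\tilde\Theta\|\le C'\omega$, and

$$
H=\frac{\Theta^\top\Theta+(\tilde\Theta-\Theta)^\top\Theta}{C'\omega}.
$$

Let the columns of $O$ be an orthonormal basis of the column space of $\Theta$. If $\|O^\top(\tilde\Theta-\Theta)\|\le s/(2\kappa)$, then the second term of the numerator has norm at most $s^2/2$, and (3) follows.

The matrix $O^\top(\tilde\Theta-\Theta)$ is only $p\times p$. By (S2), the Gaussian tail bound and nets, the required inequality fails with probability at most

$$
1\wedge\big(4\cdot81^pe^{-c\mu/h}\big).
$$

If $\mu\ge q$, then $\mu/h\ge d_2/2$, and this probability is $O(1/n)$. If $\mu<q$, it is $O(ph/\mu)$, and $ph/\mu\le pqh/\mu^2\le R_1$. In both cases it is $O(\bar R)$. ∎

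### F.5 Proof of Lemma E.5

**The case $d\le d_1$.** Each record enters one private mean, which gives privacy. Let $\hat v$ be the output computed without clipping. By (4), it equals the actual output with probability $1-O(n^{-2})$. By $d\le d_1$ and (2), the moment bound (5) applies with $\lambda\asymp n/m^2$. This gives the claim.

**The case $d>d_1$.** Fix a coordinate $l\le p$. Put

$$
a_i=x_{il}\,\bar z_i\ \ (i\in B''),\qquad a_j'=(x_j^\top w)\,\bar z_j\ \ (j\in B').
$$

Let $\bar a,\bar a'$ be their averages, and let $f_l=\langle\bar a,\bar a'\rangle$. Set $U=t+\sqrt{d/m}$ and $K=C\ell^2$. Call a batch *good* if the following conditions hold:

- (a) $|f_l|\le KU^2$.
- (b) $|\langle a_i,\bar a'\rangle|\le KU$ and $|\langle\bar a,a_j'\rangle|\le KU$ for all $i,j$.
- (c) $|\langle\sum_{i\in S}a_i,\sum_{j\in S'}a_j'\rangle|\le Kk(mU+k)$ whenever $|S|,|S'|\le k\le2m$.

*The statistic is Lipschitz on good batches.* Suppose two good batches differ on $S\subset B''$ and $S'\subset B'$, with $|S|+|S'|=k$. For each of them,

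$$
m^2f_l=\Big\langle\sum_{i\notin S}a_i,\sum_{j\notin S'}a_j'\Big\rangle+m\sum_{i\in S}\langle a_i,\bar a'\rangle+m\sum_{j\in S'}\langle\bar a,a_j'\rangle-\Big\langle\sum_{i\in S}a_i,\sum_{j\in S'}a_j'\Big\rangle .
$$

The first term is the same for both. If $k\le mU$, conditions (b) and (c) show that the two values of $f_l$ differ by at most $6KUk/m$. If $k>mU$, condition (a) gives the same bound.

*The mechanism.* With $d_{\mathrm{Ham}}$ denoting Hamming distance between batches, define the McShane extension

$$
\tilde f_l(D)=\inf_{D'\text{ good}}\Big\{f_l(D')+\frac{6KU}{m}\,d_{\mathrm{Ham}}(D,D')\Big\}.
$$

It equals $f_l$ on good batches and has sensitivity at most $6KU/m$ everywhere. It is measurable because the good set is semialgebraic. The subroutine $\mathrm{Gram}$ returns $(\tilde f_1,\dots,\tilde f_p)$ plus Gaussian noise of variance $18pK^2U^2/(m^2\rho_1)$ in each coordinate. This is $\rho_1$-zCDP.

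Let $\hat v$ be $(f_1,\dots,f_p)$ plus the same noise. By (5) with $\lambda\asymp1/m$, the sampling error contributes $O(pU^2/m)$ to the mean squared error. By (2), the noise contributes $O(pU^2n/m^2)$. Both are $O((n/m)^4t^4R_0)$.

*A random batch is good.* Each estimate below holds with probability $1-O(n^{-3})$.

By (S2), each coordinate of $\bar a-\mathbb E\bar a$ has $L^k$ norm $O(k/\sqrt m)$ for $k\ge2$. By Minkowski's inequality, $\|\bar a-\mathbb E\bar a\|$ has $L^k$ norm $O(k\sqrt{d/m})$. Also $\|\mathbb E\bar a\|\le\|H\|\lesssim t$. Markov's inequality with $k\asymp\ell$ then gives $\|\bar a\|\lesssim\ell U$, and likewise $\|\bar a'\|\lesssim\ell U$. This proves (a).

The two halves are independent, so (S2) gives $|\langle a_i,\bar a'\rangle|\lesssim\ell\|\bar a'\|$ for all $i$. The same holds with the halves exchanged. This proves (b).

For (c), apply (S1) with a union bound over the at most $n^k$ sets $S'$ of size at most $k$. Simultaneously for all $k$ and $S'$, the matrix with rows $\bar z_j$, $j\in S'$, has norm $O(\sqrt d+\sqrt{k\ell})$. Since $\max_j|x_j^\top w|\lesssim\sqrt\ell$,

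$$
\Big\|\sum_{j\in S'}a_j'\Big\|\lesssim\sqrt{k\ell}\,\big(\sqrt d+\sqrt{k\ell}\big)\lesssim\ell\,(mU+k).
$$

Now condition on the half $B'$. For each pair $(S,S')$, (S2) gives

$$
\Big|\sum_{i\in S}\Big\langle a_i,\sum_{j\in S'}a_j'\Big\rangle\Big|\lesssim k\ell\,\Big\|\sum_{j\in S'}a_j'\Big\|,
$$

except with probability $n^{-6k}$. A union bound over the at most $n^{2k}$ pairs, and then over $k$, proves (c).

A final union bound over the $p\le n$ coordinates shows that the output equals $\hat v$ with probability $1-O(n^{-2})$. ∎
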